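\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Dv}{\mathsf{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\dvg}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Identification of Generalized Linear Dynamical Systems\\
Without Stability Using Two-Sided Conditioning}
\author{Claude}
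\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized linear systems $x_{t+1}=\phi(Ax_t)+w_t$ are a basic nonlinear model in control and machine learning. Existing guarantees for estimating the $d\times d$ matrix $A$ fail when the state grows exponentially, and for the ReLU link the worst-case sample complexity is exponential in $d$ even under stability. We show that, for Gaussian noise of known variance, no stability or mixing assumption is needed, and one trajectory suffices. For ReLU, leaky ReLU, saturation and similar links, and for every $A$ of bounded norm, we obtain squared Frobenius error $\tilde O(d^2/N)$. Here $N$ is the time that the least active coordinate spends in the linear range of the link, summed over all observed trajectories. This rate is optimal up to logarithmic factors. For an arbitrary Lipschitz link with slope bounded away from zero, we recover the directions of the rows of $A$ at the optimal rate, and $A$ itself consistently. Our estimator fits short pieces of a trajectory given both their past and their future. The result is statistical: the estimator is offline, and we do not claim that it is computationally efficient.
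\end{abstract}

\section{Introduction}
Estimating the parameters of a dynamical system from its trajectories is a basic task in control and in the study of time series. For linear systems, least squares has finite-time guarantees under stable and marginally stable dynamics \cite{simchowitz}, and under certain explosive dynamics \cite{faradonbeh,sarkar}. In the stable case, Kowshik et al.\ \cite{rer} nearly match these guarantees with an online method, and Chang and Shahrampour \cite{chang} show that a network of identical agents can lower the error further. The latter work closes by pointing to nonlinear systems.

The standard nonlinear model is the {\it generalized linear system}, in which a known link $\phi$ acts on each coordinate of $Ax_t$. It describes recurrent neural networks, as well as linear plants with saturation or dead zones. Its theory stops at two barriers. The first is growth. For {\it expansive} links, whose slope is bounded away from zero, squared error $\tilde O(d^2/T)$ is attainable from $T$ steps without mixing \cite{kowshik}. That bound contains the logarithm of the size of the state, so it does not tend to zero for an explosive system. The second is flatness. For the ReLU link, even stable systems can require a number of samples exponential in $d$ \cite{kowshik}.

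In this paper, we remove the first barrier and locate the cause of the second. We observe $m\ge1$ identical agents and assume only a bound on $\norm{A}$, which may exceed one. For a class of links that includes the ReLU, we attain squared error $\tilde O(d^2/N)$, where $N$ is the pooled activity of the least active coordinate, and we prove a matching lower bound. Thus coordinates that are almost never active are the only obstruction to identifying a ReLU network. For leaky ReLU networks with row norms bounded below, and for ReLU networks with nonnegative weights, the error is $\tilde O(d^2/(mT))$ whether the dynamics are stable, chaotic or explosive. We also show that every system with an expansive link can be identified from one trajectory. The main tool is an inequality that bounds the difference between the Jacobians of two systems by the Hellinger distance between their {\it bridges}, the laws of two consecutive states given the neighboring ones. It loses only a logarithm of the dimension and allows the link to have kinks.

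\medskip\noindent
{\bf Related Work:} Generalized linear systems are studied under stability conditions in \cite{sattar,foster,ziemann}. The closest work is \cite{kowshik}. Its algorithms are efficient and allow non-Gaussian noise, but they need an expansive link and subexponential growth. More recent results concern switched, ergodic and analytic nonlinear systems \cite{wang,kachaiev,musavi}, and learning from many trajectories is treated in \cite{tu}. Explosive dynamics are delicate even in the linear case. Least squares can be inconsistent \cite{nielsen,phillips,sarkar}, and \cite{phillips} proposes an instrumental-variable remedy for common explosive roots. We know of no earlier consistent estimator for explosive generalized linear systems with a nonlinear link.

Conditioning on some sites to make the others independent is Besag's coding method \cite{besag}. Related ideas give one-sample guarantees for Ising models \cite{chatterjee,dagan}. The study of what bridges retain about a Markov process belongs to the theory of reciprocal processes \cite{leonard}. Our integrations by parts are close in spirit to score matching \cite{hyvarinen}, which \cite{hu} applies to stable linear systems.

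\section{Problem Formulation}
\subsection{Notation}
\begin{center}\small
\begin{tabular}{|c||l|}
\hline
$[m]$, $[x]_i$ & The set $\{1,\dots,m\}$; the $i$-th coordinate of $x$\\ \hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean or spectral norm; Frobenius norm\\ \hline
$\ip{\cdot}{\cdot}$ & Euclidean or Frobenius inner product\\ \hline
$\norm{\cdot}_p$ & $L^p$ norm of a function, or of the norm of a random variable\\ \hline
$a_i$, $\theta_i$ & The $i$-th rows of the true matrix $A$ and of a candidate $\Theta$\\ \hline
$\nabla b$, $\dvg b$ & Jacobian matrix and divergence of a vector field $b$\\ \hline
$c$, $C$ & Positive absolute constants, which may change from line to line\\ \hline
\end{tabular}
\end{center}

\subsection{Multi-Agent Nonlinear System Identification}
We consider $m$ identical systems in $\R^d$, observed at times $0,\dots,T$ with $T\ge3$:
\begin{equation*}
x^k_{t+1}=\phi(Ax^k_t)+w^k_t,\qquad k\in[m].
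\end{equation*}

\begin{assumption}\label{A:link}
The link $\phi:\R\to\R$ is known, nondecreasing and $1$-Lipschitz. The unknown matrix satisfies $\norm{A}\le R$ for a known $R\ge1$.
\end{assumption}
This allows the state to grow like $R^t$. We write $\phi'$ for a version of the derivative that stays between its essential infimum and supremum.

\begin{assumption}\label{A:noise}
The vectors $w_t^k$ are independent and $\mathcal N(0,I_d)$. The initial states are arbitrary fixed vectors.
\end{assumption}
A known covariance $\sigma^2I_d$ reduces to this case on replacing $x$ by $x/\sigma$ and $\phi(u)$ by $\phi(\sigma u)/\sigma$.

\medskip\noindent
{\bf Problem Statement:} The goal is to estimate $A$ from the pooled trajectories, with an error bound that involves neither a mixing time nor the size of the state. For a failure probability $\delta\in(0,1)$, we put
\begin{equation*}
n=m(T-2),\qquad q=\lceil5\log(2mTdR/\delta)\rceil .
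\end{equation*}

\noindent
{\bf Activity:} A {\it linear range} of $\phi$ is a nonempty open set $U\subseteq\R$ on which $\phi'$ equals a positive constant that is either the largest or the smallest value of $\phi'$. The ReLU $\max(u,0)$ has the linear range $(0,\infty)$, and the unit saturation has $(-1,1)$. The leaky ReLU $\max(u,\zeta u)$, with $0<\zeta\le1$, has both half-lines. When linear ranges exist, we fix at most two in advance and assign one of them, $U_i$, to each coordinate. The assignment may depend on the data. We define a {\it gate} and the {\it activity} of coordinate $i$ by
\begin{equation*}
g_i^{\theta}(x)=\min\Big\{1,\frac{\dist(\ip{\theta}{x},\R\setminus U_i)}{\norm{\theta}}\Big\}^2,
\qquad
N_i=\sum_{k=1}^m\sum_{t=1}^{T-2}g_i^{a_i}(x^k_t),
\end{equation*}
where $g_i^\theta\equiv1$ if $\theta=0$ or $U_i=\R$. For the ReLU, $N_i$ is at least the number of these steps at which $\ip{a_i}{x_t^k}\ge\norm{a_i}$.

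\section{Algorithm and Theoretical Results}
We first explain why the usual estimators fail, and then give the new estimator and its guarantees.

\subsection{One-Sided and Two-Sided Conditioning}
The estimators of \cite{foster,kowshik} approximately solve $\sum_t(x_{t+1}-\phi(\Theta x_t))x_t^\top=0$. Given the past, $w_t$ is centered, and the resulting martingale bound costs the log-determinant of $\sum_tx_tx_t^\top$. For an explosive system this cost is of order $T$, which is as large as the signal. The loss is real. With the identity link, $A=2I_2$ and $x_0=0$,
\begin{equation*}
x_t=2^tz-\sum_{s\ge t}2^{t-1-s}w_s,\qquad z=\sum_{s\ge0}2^{-1-s}w_s .
\end{equation*}
Least squares in effect projects out the direction $z$. What remains of the regressor is correlated with $w_t$, and the estimator is inconsistent \cite{nielsen,phillips}.

We condition instead on every third state. The two states in each gap are then confined to a ball of moderate radius, however far that ball is from the origin. As a result, the complexity of the parameter set no longer depends on the size of the state. Conditioning discards information, and our main task is to show that enough is left.

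\subsection{Maximum Likelihood on Bridges}
A {\it window} is a pair $j=(k,t)$ with $k\in[m]$ and $t\in[T-2]$, so there are $n$ windows. For a candidate $\Theta$ and $x,y\in\R^d$, define the residuals and the energy
\begin{equation*}
v_0=x-\phi(\Theta x^k_{t-1}),\quad v_1=y-\phi(\Theta x),\quad v_2=x^k_{t+2}-\phi(\Theta y),\qquad
V_j^\Theta(x,y)=\tfrac12\sum_{l=0}^2\norm{v_l}^2 .
\end{equation*}
The {\it bridge} $P_j^\Theta$ is the probability density on $\R^{2d}$ proportional to $\exp(-V_j^\Theta)$, and $\E_j^\Theta$ is its expectation. We divide the windows into three classes by the value $\ell$ of $t$ modulo $3$. Fix a class and condition on all states outside its pairs $(x_t^k,x_{t+1}^k)$. By the Markov property, these pairs are then independent with densities $P_j^A$. The log-likelihood of the class is
\begin{equation*}
L_\ell(\Theta)=\sum_{j=(k,t):\ t\equiv\ell}\log P_j^\Theta(x_t^k,x_{t+1}^k).
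\end{equation*}

\noindent
{\bf Admissible Candidates:} We exclude candidates whose bridges are too sharply curved. Let $e_i=\theta_i/\norm{\theta_i}$, with $e_i=0$ for a zero row. For $v,z,v'\in\R^d$, put
\begin{gather}
\tau_i=\norm{\theta_i}\,\phi'(\ip{\theta_i}{z})\,[v']_i,\qquad \eta=v-\sum_i\tau_ie_i,\label{eq:tau}\\
\kappa(v,z,v')=\Big\lVert\sum_i\tau_i\ip{\eta}{e_i}e_ie_i^\top\Big\rVert+\Big\lVert\sum_i\tau_i\,e_i(e_i\otimes e_i)^\top\Big\rVert^2 .\label{eq:kappa}
\end{gather}
In window $j$, let $K=1+V_j^\Theta/d+\kappa(v_0,x,v_1)+\kappa(v_1,y,v_2)$. Set $\Lambda=C_1R^2q$ and $\beta=C_2d^2q$, where $C_1$ and then $C_2$ are large enough absolute constants. We call $\Theta$ {\it admissible} if $\norm{\Theta}\le R$ and every window satisfies
\begin{equation}\label{eq:adm}
\E_j^\Theta[K^q]\le\Lambda^q\qquad\text{and}\qquad V_j^\Theta(x_t^k,x_{t+1}^k)\le d\Lambda .
\end{equation}

\noindent
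{\bf Selecting the Estimate:} Algorithm \ref{alg} keeps the admissible candidates with nearly maximal likelihood. Its two output rules use the activity and the mean slope that a candidate predicts:
\begin{equation*}
\bar N_i(\Theta)=\sum_j\E_j^\Theta\big[g_i^{\theta_i}(x)\big],\qquad
\bar s_i(\Theta)=\frac1n\sum_j\E_j^\Theta\big[\phi'(\ip{\theta_i}{x})\big].
\end{equation*}

\begin{algorithm}[ht]
\caption{Bridge Likelihood Estimation}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Require:} the trajectories, $\phi$, $R$ and $\delta$; a nonempty set $\Ic\subseteq[d]$ for line 3, or a scale $r\in(0,1]$ for line 4.
\STATE Let $\Cc$ be the set of admissible $\Theta$ with $L_\ell(\Theta)\ge\sup_{\Theta'\text{ admissible}}L_\ell(\Theta')-\beta$ for $\ell=0,1,2$. If $\Cc$ is empty, return $0$.
\STATE {\bf Link with a linear range:} return any $\hat A\in\Cc$ at which $\min_{i\in\Ic}\bar N_i$ is within $1$ of its supremum over $\Cc$.
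\STATE {\bf Link with $\phi'\ge\zeta>0$:} take $F$ from Lemma \ref{L:slope} with $M=(n/q)^{1/4}$. Let $\hat s_i$ be the point of $[\zeta,1]$ nearest to $\frac1n\sum_{j=(k,t)}F([x^k_{t+1}]_i)$. Pick any $\Theta\in\Cc$ and return the rows $\tilde a_i=\bar s_i(\Theta)\,\theta_i/\hat s_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}
Our main result concerns links with a linear range.

\begin{theorem}\label{T:main}
Let Assumptions \ref{A:link}--\ref{A:noise} hold. With probability at least $1-\delta$, the following holds for every nonempty $\Ic\subseteq[d]$ and every assignment of the ranges $U_i$. Let $s$ be the smallest of their slopes, and let $N=\min_{i\in\Ic}N_i$. If $N\ge Cd^2q$, then the estimate $\hat A$ of Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\sum_{i\in\Ic}\norm{\hat a_i-a_i}^2\le\frac{CR^4d^2q^3}{s^2N}.
\end{equation}
\end{theorem}

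\begin{remark}
With $\Ic=[d]$, \eqref{eq:main} bounds the squared Frobenius error. When $N$ is of order $mT$, it is the rate of regression from $mT$ independent samples, up to logarithms. With $\Ic=\{i\}$, it shows that an active row can be learned even if other rows are silent. Activity adds up across agents, so a coordinate only has to be active in some of the trajectories. The algorithm does not need to know $N$.
\end{remark}

The second result covers all expansive links, with no smoothness or shape condition.

\begin{theorem}\label{T:expansive}
Let Assumptions \ref{A:link}--\ref{A:noise} hold, with $\phi'\ge\zeta>0$ and $n\ge Cd^2q$. Fix $r\in(0,1]$ and put $\mathcal E=R^4d^2q^3/n$. With probability at least $1-\delta$:
\begin{enumerate}
\item There are $\lambda_1,\dots,\lambda_d>0$ with $\sum_i\norm{\lambda_i\tilde a_i-a_i}^2\le C\mathcal E/\zeta^2$.
\item Every row satisfies
\begin{equation*}
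\norm{\tilde a_i-a_i}\le\frac{C\sqrt{\mathcal E}}{\zeta}+\frac C\zeta\cdot
\begin{cases}R\,(q/n)^{c\,r^2\zeta^2},&\norm{a_i}\ge r,\\ r,&\norm{a_i}<r.\end{cases}
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}
With $r=(\log n)^{-1/3}$ and $\delta=1/n$, the estimator is consistent uniformly over $\norm{A}\le R$ and over the initial states, already for $m=1$. We do not claim that the rate for the lengths of the rows in part 2 is optimal.
\end{remark}

\section{Examples}
{\bf Networks with Guaranteed Activity:} The activity is a random quantity, but for two natural families it is always of order $n$. Both contain explosive systems.

\begin{corollary}\label{C:examples}
Let Assumptions \ref{A:link}--\ref{A:noise} hold and take $\Ic=[d]$. Each statement holds with probability at least $1-\delta$.
\begin{enumerate}
\item Let $\phi$ be the ReLU, with $U_i=(0,\infty)$, and let $A$ have nonnegative entries. If $n\ge Cd^2q$, then $\norm{\hat A-A}_F^2\le CR^4d^2q^3/n$.
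\item Let $\phi(u)=\max(u,\zeta u)$, and let all rows of $A$ have norm at least $r\in(0,1]$. Take $U_i=(0,\infty)$ if $\sum_{j=(k,t)}\sgn([x_{t+1}^k]_i)\ge0$, and $U_i=(-\infty,0)$ otherwise. If $n\ge Cd^2q/(\zeta r)^3$, then $\norm{\hat A-A}_F^2\le CR^4d^2q^3/(\zeta^5r^3n)$.
\end{enumerate}
\end{corollary}

\noindent
{\bf Optimality:} The dependence of these bounds on $d$, $n$ and $N$ cannot be improved beyond logarithms. In particular, the horizon cannot replace the activity in \eqref{eq:main}.

\begin{proposition}\label{P:lower}
\leavevmode
\begin{enumerate}
\item Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$, let the initial states be zero, and let $mT\ge d^2$. Over nonnegative matrices with $\norm{A}\le1$ and row norms at least $1/2$, every estimator has worst-case risk $\E\norm{\hat A-A}_F^2\ge cd^2/(mT)$.
\item Let $\phi$ be the ReLU, $d\ge3$, $T_0\in[T-2]$ and $mT_0\ge Cd^2$. There are an initial state and a family of matrices with $\norm{A}\le3$ on which every estimator has worst-case risk at least $cd^2/(mT_0)$. Each member satisfies $cmT_0\le\min_iN_i\le CmT_0$ with probability at least $0.9$.
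\end{enumerate}
\end{proposition}

\section{Conclusion}
We showed that generalized linear systems can be identified without stability, and that activity determines the optimal error for the ReLU link. Our estimator pools the data, searches over all matrices, and uses the exact law of the noise. The main open problem is to attain the same rate in polynomial time, and then online and over a communication graph as in \cite{chang}. It also remains to handle other noise laws, and to find the optimal rate for the row lengths under a general expansive link.

\section{Appendix}
The lemmas used here are proved in Section \ref{S:supp}, along with Corollary \ref{C:examples} and Proposition \ref{P:lower}.

\subsection{Notations and Proof Sketch}
Let $J_\Theta(x)$ be the Jacobian of $x\mapsto\phi(\Theta x)$. Its rows are $\phi'(\ip{\theta_i}{x})\theta_i$. When comparing $A$ with a candidate $\Theta$, we write
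\begin{equation*}
\psi_j=\sqrt{P_j^A},\qquad\chi_j=\sqrt{P_j^\Theta},\qquad H_j^2=\int(\psi_j-\chi_j)^2,\qquad\Hc=\sum_jH_j^2 .
\end{equation*}
The proof has a statistical part and an analytic part. Lemma \ref{L:likelihood} shows that, with high probability,
\begin{equation}\label{eq:good}
A\in\Cc\qquad\text{and}\qquad\Hc\le12\beta\ \text{ for every }\Theta\in\Cc .
\end{equation}
The only term of $\log P_j^\Theta$ that couples $x$ and $y$ is $\ip{y}{\phi(\Theta x)}$. Its mixed second derivative is $J_\Theta(x)$, whatever the endpoints of the window. Lemma \ref{L:bridge} makes this observation stable. Let $B(x)$ be a Lipschitz matrix field with rows $b_i(x)$, such that
\begin{equation}\label{eq:rho}
\rho(x):=\sum_i\big(\norm{b_i(x)}^2+\norm{\nabla b_i(x)}_F^2\big)\le1\quad\text{almost everywhere.}
\end{equation}
If $A$ and $\Theta$ are admissible, the lemma gives
\begin{equation}\label{eq:bridge}
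\Big|\int\psi_j\chi_j\,\ip{B}{J_A-J_\Theta}\Big|\le C\Lambda H_j\Big(\E_j^A\rho+\E_j^\Theta\rho+\frac1n\Big)^{1/2}.
\end{equation}
Each theorem follows from a choice of $B$.

The upper bounds exclude at most $30(n+d)$ events in total, each of probability at most $e^{-q}$. Their union has probability at most $\delta$. We work outside it, so that \eqref{eq:good} holds.

\subsection{Proof of the Main Theorem}
Write $\Theta=\hat A$, $\Delta_i=a_i-\theta_i$ and $D^2=\sum_{i\in\Ic}\norm{\Delta_i}^2$. We may assume $D>0$.

\smallskip\noindent
{\bf (I) Both matrices predict a large activity.}
Independent variables $X_j\in[0,1]$ satisfy $\E\exp(\sum X_j)\le\exp(2\sum\E X_j)$. Hence $\sum X_j\le2\sum\E X_j+q$, except with probability $e^{-q}$. Apply this conditionally to the true gates, for each class, each coordinate and each of the two fixed ranges. We obtain $N_i\le2\bar N_i(A)+3q$. Since $A\in\Cc$, line 3 of the algorithm gives
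\begin{equation}\label{eq:active}
\min\{\bar N_i(A),\bar N_i(\Theta)\}\ge\frac{N-3q}2-1\ge\frac N4,\qquad i\in\Ic .
\end{equation}

\noindent
{\bf (II) A test field with a positive signal.}
Fix $i\in\Ic$. If $U_i$ carries the largest slope of $\phi$, let $g_i$ be the gate of the longer of the rows $a_i,\theta_i$. Otherwise, let $g_i$ be the gate of the shorter one. We claim that for every $x$,
\begin{equation}\label{eq:positive}
g_i(x)\,\big\langle\Delta_i,\ \phi'(\ip{a_i}{x})a_i-\phi'(\ip{\theta_i}{x})\theta_i\big\rangle\ge\frac s2\,g_i(x)\norm{\Delta_i}^2 .
\end{equation}
The claim is symmetric in the two rows, so suppose $\norm{a_i}\ge\norm{\theta_i}$, $\Delta_i\neq0$ and $g_i(x)>0$. Then
\begin{equation*}
\ip{\Delta_i}{a_i}=\tfrac12\big(\norm{\Delta_i}^2+\norm{a_i}^2-\norm{\theta_i}^2\big)\ge\tfrac12\norm{\Delta_i}^2 .
\end{equation*}
The choice of gate ensures that the second vector in \eqref{eq:positive} has the form $pa_i-p'\theta_i$, with $p\ge p'\ge0$ and $p\ge s$. (If $\theta_i=0$, take $p'=0$.) The inner product is therefore
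$p'\norm{\Delta_i}^2+(p-p')\ip{\Delta_i}{a_i}\ge p\norm{\Delta_i}^2/2$, which proves the claim.

Take $b_i=g_i\Delta_i/(\sqrt5D)$ for $i\in\Ic$ and $b_i=0$ otherwise, and put
\begin{equation*}
G(x)=\frac1{D^2}\sum_{i\in\Ic}g_i(x)\norm{\Delta_i}^2\in[0,1].
\end{equation*}
A gate is the square of a $1$-Lipschitz function with values in $[0,1]$, so $g_i^2+\norm{\nabla g_i}^2\le5g_i$. Together with \eqref{eq:positive}, this gives
\begin{equation}\label{eq:field}
\rho\le G\le1,\qquad\ip{B}{J_A-J_\Theta}\ge\frac{sD}{2\sqrt5}\,G .
\end{equation}

\noindent
{\bf (III) Summing over the windows.}
Let $z_j=\E_j^AG+\E_j^\Theta G$ and $Z=\sum_jz_j$. Each $g_i$ is a gate of $A$ or of $\Theta$, so \eqref{eq:active} gives $Z\ge N/4$. Moreover,
\begin{equation*}
2\int\psi_j\chi_jG=z_j-\int(\psi_j-\chi_j)^2G\ge z_j-H_j^2 .
\end{equation*}
By \eqref{eq:bridge} and \eqref{eq:field}, $sD(z_j-H_j^2)\le C\Lambda H_j(z_j+1/n)^{1/2}$. Summing and applying the Cauchy--Schwarz inequality,
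\begin{equation*}
sD\,(Z-\Hc)\le C\Lambda\sqrt{\Hc\,(Z+1)} .
\end{equation*}
If $N\ge96\beta$, then $Z\ge2\Hc$ by \eqref{eq:good}, and $Z\ge1$. Hence $D^2\le C\Lambda^2\beta/(s^2N)$, which is \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{T:expansive}}
{\bf (I) Directions.}
Let $\Theta\in\Cc$ be the matrix picked in line 4, and put
\begin{equation*}
\sigma_i=\frac1n\sum_j\int\psi_j\chi_j\,\phi'(\ip{a_i}{x}),\qquad
\sigma_i'=\frac1n\sum_j\int\psi_j\chi_j\,\phi'(\ip{\theta_i}{x}).
\end{equation*}
Average \eqref{eq:bridge} over the windows, and maximize over constant $B$ with $\norm{B}_F=1$. This gives
\begin{equation}\label{eq:avgjac}
\Big(\sum_i\norm{\sigma_ia_i-\sigma_i'\theta_i}^2\Big)^{1/2}\le C\Lambda\sqrt{\Hc/n}\le C\sqrt{\mathcal E}.
\end{equation}
Since $\int\psi_j\chi_j=1-H_j^2/2$ and $\Hc\le n$, both $\sigma_i$ and $\sigma_i'$ are at least $\zeta/2$. Part 1 follows with $\lambda_i\tilde a_i=(\sigma_i'/\sigma_i)\theta_i$.

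\smallskip\noindent
{\bf (II) Lengths.}
We have $\int|\psi_j\chi_j-\psi_j^2|\le H_j$, and likewise with $\chi_j^2$. Thus $|\sigma_i-\bar s_i(A)|$ and $|\sigma_i'-\bar s_i(\Theta)|$ are at most $\sqrt{\Hc/n}$. By \eqref{eq:avgjac}, $\norm{\bar s_i(A)a_i-\bar s_i(\Theta)\theta_i}\le C\sqrt{\mathcal E}$, and so
\begin{equation}\label{eq:length}
\norm{\tilde a_i-a_i}\le\frac1\zeta\Big(C\sqrt{\mathcal E}+\norm{a_i}\,|\bar s_i(A)-\hat s_i|\Big).
\end{equation}
This settles the case $\norm{a_i}<r$.

Now let $\norm{a_i}\ge r$. Hoeffding's inequality, applied conditionally to each class, shows that $\bar s_i(A)$ is within $C\sqrt{q/n}$ of the average of $\phi'(\ip{a_i}{x_t^k})$ over the windows. Given the past up to time $t-1$, the variable $\ip{a_i}{x_t^k}$ is Gaussian with variance at least $r^2$. It is therefore a mixture of Gaussians of variance $r^2$. By Lemma \ref{L:slope},
\begin{equation*}
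F([x_{t+1}^k]_i)-\phi'(\ip{a_i}{x_t^k})
\end{equation*}
has conditional mean at most $2M^{-cr^2\zeta^2}$ in absolute value. It is also bounded by $2M$. Azuma's inequality, applied separately to even and odd $t$, gives
\begin{equation*}
|\bar s_i(A)-\hat s_i|\le2M^{-cr^2\zeta^2}+CM\sqrt{q/n}.
\end{equation*}
Here we used that $\bar s_i(A)\in[\zeta,1]$, so projecting onto this interval does not increase the error. Substituting $M=(n/q)^{1/4}$ and using \eqref{eq:length} completes the proof. \qed

\section{Supplementary Material}\label{S:supp}
The choice of $q$ ensures that $q\ge\log(d+d^2)$ and $R^2d\,2^{-q}\le1/(2n)$.

\subsection{Bounds on the Hellinger Distance between Bridges}

\begin{lemma}\label{L:admissible}
The true matrix $A$ is admissible with probability at least $1-2ne^{-q}$.
\end{lemma}
\begin{proof}
We use the following bound from \cite{tropp}. Let $\xi_i$ be independent standard Gaussians, and let $M_i$ be $d_1\times d_2$ matrices with $\norm{\sum M_iM_i^\top}\le\nu^2$ and $\norm{\sum M_i^\top M_i}\le\nu^2$. Then $\Prob(\norm{\sum\xi_iM_i}\ge u)\le(d_1+d_2)e^{-u^2/(2\nu^2)}$. Consequently,
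\begin{equation}\label{eq:series}
\Big\lVert\sum_i\xi_iM_i\Big\rVert_p\le C\nu\sqrt p\qquad\text{for }p\ge\max\{1,\log(d_1+d_2)\}.
\end{equation}

Fix a window and evaluate $K$ at $\Theta=A$ and at the observed pair $(x,y)$. The residuals $v_0,v_1,v_2$ are then the true noise vectors. Condition on the past up to time $t$. This fixes $v_0$ and $x$, and leaves $v_1$ standard Gaussian. Put $c_i=\norm{a_i}\phi'(\ip{a_i}{x})$ and $J=J_A(x)$. Then $\tau_i=c_i[v_1]_i$, $\eta=v_0-J^\top v_1$, and $\sum c_i^2e_ie_i^\top=J^\top J\preceq R^2I$. For any matrix $W$,
\begin{equation*}
\sum_ic_i^2(e_i^\top We_i)^2\le\sum_ic_i^2\norm{We_i}^2\le R^2\norm{W}_F^2 .
\end{equation*}
So \eqref{eq:series} applies with $\nu=R$ and $p=2q$ to the second matrix in \eqref{eq:kappa}. That term of $\kappa$ has $L^q$ norm at most $CR^2q$.

The first matrix in \eqref{eq:kappa} equals $Y(v_1,v_0)-Y(v_1,J^\top v_1)$, where
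\begin{equation*}
Y(\xi,z)=\sum_ic_i[\xi]_i\ip{z}{e_i}e_ie_i^\top .
\end{equation*}
For fixed $z$ and Gaussian $\xi$, \eqref{eq:series} applies with $\nu=R\max_i|\ip{z}{e_i}|$. The largest absolute value of $d$ centered Gaussians of variance at most one has $L^q$ norm at most $C\sqrt q$. Hence, after removing the conditioning, $\norm{Y(v_1,v_0)}_q\le CRq$. In the same way, the bilinear form $Q(\xi,\xi')=Y(\xi,J^\top\xi')$ satisfies $\norm{Q(\xi,\xi')}_q\le CR^2q$ for independent standard Gaussian vectors $\xi,\xi'$.

Let $\tilde v$ be an independent copy of $v_1$, and take $\xi,\xi'=(v_1\pm\tilde v)/\sqrt2$. Then
\begin{equation*}
Q(v_1,v_1)-Q(\tilde v,\tilde v)=Q(\xi,\xi')+Q(\xi',\xi).
\end{equation*}
The mean of $Q(\tilde v,\tilde v)$ over $\tilde v$ is $J^\top J$, so Jensen's inequality gives $\norm{Q(v_1,v_1)}_q\le CR^2q$.

Thus $\norm{\kappa(v_0,x,v_1)}_q\le CR^2q$. The same argument one step later bounds $\kappa(v_1,y,v_2)$, and $\norm{V_j^A/d}_q\le Cq$. For large enough $C_1$ we obtain $\E K^q\le(\Lambda/e)^q$. Finally, $\E_j^A[K^q]$ is a conditional expectation of $K^q$, and $V_j^A\le dK$. By Markov's inequality, each condition in \eqref{eq:adm} fails with probability at most $e^{-q}$.
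\end{proof}

The next proof is the usual Hellinger analysis of maximum likelihood \cite{geer}. Its point is that the cover has a size independent of the states.

\begin{lemma}\label{L:likelihood}
The event \eqref{eq:good} has probability at least $1-(2n+3)e^{-q}$.
\end{lemma}
\begin{proof}
Fix a class $\ell$, and condition on the states outside its pairs. Until the last paragraph, all windows belong to this class.

{\it Localization.} In window $j$, let $\bar x=\phi(Ax_{t-1}^k)$ and $\bar y=\phi(A\bar x)$. Let $\mathcal B_j\subset\R^{2d}$ be the ball of radius $\varrho=18R\sqrt{d\Lambda}$ about $(\bar x,\bar y)$. Let $\mathcal A$ be the set of $\Theta$ with $\norm{\Theta}\le R$ such that, in every window,
\begin{equation*}
\E_j^\Theta[K^q]\le\Lambda^q\qquad\text{and}\qquad\{V_j^\Theta\le2d\Lambda\}\subseteq\mathcal B_j .
\end{equation*}
Under the conditioning, $\mathcal A$ is a fixed set.

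For any $\norm{\Theta}\le R$, the set $\{V_j^\Theta\le2d\Lambda\}$ lies within distance $6R\sqrt{d\Lambda}$ of the point where $v_0=v_1=0$. If $A$ and $\Theta$ are admissible, their two sublevel sets share the observed pair. Therefore, when $A$ is admissible, every admissible $\Theta$ belongs to $\mathcal A$, and the observed pair lies in $\mathcal B_j$.

For $\Theta\in\mathcal A$, Markov's inequality shows that the sublevel set has $P_j^\Theta$-mass at least $1-2^{-q}$. So does $\mathcal B_j$. The sublevel set is in particular nonempty. Since each residual is $2R$-Lipschitz in $(x,y)$, all residuals of $\Theta$ have norm at most $5R\varrho$ on $\mathcal B_j$.

{\it Covering.} Call $x_{t-1}^k$, $\bar x$ and $\bar y$ the anchors of the window, and put $\varepsilon=1/(15R\varrho n\sqrt d)$. Divide $\mathcal A$ into cells by recording, for each row $\theta_i$:
\begin{itemize}
\item the cube that contains $\theta_i$, in a grid of cubes of diameter $\varepsilon/(4\varrho)$;
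\item the integers $\lfloor4\phi(\ip{\theta_i}{z}+u)/\varepsilon\rfloor$, for all anchors $z$ and all $u\in(\varepsilon/4)\mathbb Z$ with $|u|\le R\varrho+1$.
\end{itemize}
By the residual bound at the center of $\mathcal B_j$, the number $\phi(\ip{\theta_i}{z})$ stays in an interval of length $10R\varrho$ as $\Theta$ ranges over $\mathcal A$. Each recorded integer therefore takes at most $e^{Cq}$ values. It is also a nondecreasing function of $\ip{\theta_i}{z}$. Hence all integers for row $i$ are determined by the position of $\theta_i$ relative to $h\le e^{Cq}$ hyperplanes. These cut $\R^d$ into at most $(2h+1)^d$ faces. There are at most $e^{Cdq}$ cubes per row, so there are at most $e^{Cd^2q}$ cells.

Let $\Theta$ and $\Theta^\circ$ share a cell, let $z$ be an anchor, and let $\norm{v}\le\varrho$. Choose a grid point $u$ within $\varepsilon/8$ of $\ip{\theta_i}{v}$. It is within $3\varepsilon/8$ of $\ip{\theta_i^\circ}{v}$, and so
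\begin{equation*}
|\phi(\ip{\theta_i}{z+v})-\phi(\ip{\theta_i^\circ}{z+v})|\le\varepsilon .
\end{equation*}
It follows that $|V_j^\Theta-V_j^{\Theta^\circ}|\le15R\varrho\sqrt d\,\varepsilon=1/n$ on $\mathcal B_j$. Both bridges give $\mathcal B_j$ mass at least $1-2^{-q}$, so the logarithms of their normalizing constants differ by at most $2/n$. Thus their log-densities differ by at most $3/n$ on $\mathcal B_j$, and their squared Hellinger distance is at most $C/n$.

{\it Likelihood.} Pick a representative $\Theta^\circ$ of each cell, and write $\Hc_\ell(\Theta)$ for the sum of $H_j^2$ over the class. By conditional independence,
\begin{equation*}
\E\exp\big(\tfrac12(L_\ell(\Theta^\circ)-L_\ell(A))\big)=\prod_j\big(1-\tfrac12H_j^2\big)\le\exp\big(-\tfrac12\Hc_\ell(\Theta^\circ)\big).
\end{equation*}
Except with probability $e^{-q}$, all representatives therefore satisfy $L_\ell(\Theta^\circ)-L_\ell(A)+\Hc_\ell(\Theta^\circ)\le Cd^2q$. Suppose also that $A$ is admissible. Comparing an admissible $\Theta$ with its representative, and taking $C_2$ large enough, we obtain
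\begin{equation*}
L_\ell(\Theta)-L_\ell(A)+\tfrac12\Hc_\ell(\Theta)\le\beta .
\end{equation*}

By Lemma \ref{L:admissible}, with the stated probability $A$ is admissible and this inequality holds for all three classes. It implies $A\in\Cc$. For $\Theta\in\Cc$ we have $L_\ell(\Theta)\ge L_\ell(A)-\beta$, so $\Hc_\ell(\Theta)\le4\beta$. Summing over $\ell$ proves \eqref{eq:good}.
\end{proof}

\subsection{Difference between $J_A$ and $J_\Theta$}
We first bound the variance of a score. The classical formula for it contains $\phi''$, which need not be a function. Each coordinate of the link varies along a single direction, and this lets us remove $\phi''$ by one more integration by parts.

\begin{lemma}\label{L:variance}
Fix $\Theta$ and $z_-,z_+\in\R^d$. Put $v=z-z_-$ and $v'=z_+-\phi(\Theta z)$, and let $z$ have density proportional to $\exp(-\frac12\norm{v}^2-\frac12\norm{v'}^2)$. For a Lipschitz vector field $b$, define $\Dv b=\ip{\eta}{b}-\dvg b$, with $\eta$ as in \eqref{eq:tau}. Then $\E[\Dv b]=0$ and
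\begin{equation*}
\E(\Dv b)^2\le\E\big[(1+\kappa(v,z,v'))\norm{b}^2+2\norm{\nabla b}_F^2\big].
\end{equation*}
\end{lemma}
\begin{proof}
The vector $\eta$ is minus the gradient of the log-density, so $\E[\Dv b]=0$. Suppose first that $\phi$ and $b$ are smooth with bounded derivatives. Two integrations by parts give
\begin{equation*}
\E(\Dv b)^2=\E\ip{b}{\nabla\Dv b}=\E\big[b^\top(\nabla\eta)b+\tr((\nabla b)^2)\big].
\end{equation*}
Since $\tau_i$ depends on $z$ only through $\ip{e_i}{z}$, we have $\nabla\eta=I-\sum_i(\partial_{e_i}\tau_i)e_ie_i^\top$. Integrating the $i$-th term by parts along $e_i$ yields
\begin{equation*}
\E(\Dv b)^2=\E\Big[\norm{b}^2+\tr((\nabla b)^2)-\sum_i\tau_i\ip{\eta}{e_i}\ip{e_i}{b}^2+2\sum_i\tau_i\ip{e_i}{b}\,e_i^\top(\nabla b)e_i\Big].
\end{equation*}
This identity contains only first derivatives. It extends to Lipschitz $\phi$ and $b$ by mollification. Indeed, the derivatives converge boundedly almost everywhere, and the factor $e^{-\norm{v}^2/2}$ justifies dominated convergence.

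Let $W_1$ and $W_2$ be the two matrices in \eqref{eq:kappa}. The second term on the right is at most $\norm{\nabla b}_F^2$, and the third is at most $\norm{W_1}\norm{b}^2$. The fourth is at most
$2\norm{W_2}\norm{b}\norm{\nabla b}_F\le\norm{W_2}^2\norm{b}^2+\norm{\nabla b}_F^2$.
\end{proof}

\begin{lemma}\label{L:bridge}
Let $A$ and $\Theta$ be admissible, and let $B(x)$ satisfy \eqref{eq:rho}. Then \eqref{eq:bridge} holds in every window.
\end{lemma}
\begin{proof}
We drop the index $j$. For the bridge of $A$, put
\begin{equation*}
\eta=\nabla_xV^A=v_0-J_A(x)^\top v_1,\qquad\xi=\nabla_yV^A=v_1-J_A(y)^\top v_2,\qquad u_i=\ip{\eta}{b_i}-\dvg b_i .
\end{equation*}
The conditional law of $x$ given $y$ has the form in Lemma \ref{L:variance}, and $u_i=\Dv b_i$ for this law. The conditional law of $y$ given $x$ also has that form. For fixed $x$, the vector $u=(u_1,\dots,u_d)$ is affine in $y$, with Jacobian $-BJ_A(x)^\top$. Applying $\Dv$ to $u$ in the variable $y$ gives the second-order score
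\begin{equation*}
S_A=\ip{\xi}{u}+\ip{B}{J_A(x)},\qquad\E^AS_A=0 .
\end{equation*}
Define $S_\Theta$ in the same way from the bridge of $\Theta$, with the same $B$.

{\it Variance.} Lemma \ref{L:variance}, applied in $y$ and in $x$, gives
\begin{equation*}
\E^AS_A^2\le\E^A\big[K\norm{u}^2+2R^2\rho\big],\qquad\E^A\norm{u}^2\le2\E^A[K\rho].
\end{equation*}
We split both expectations according to whether $K\le2\Lambda$. By \eqref{eq:adm}, $\E^A[K^p\mathbf 1\{K>2\Lambda\}]\le(2\Lambda)^p2^{-q}$ for $p=1,2$. By \eqref{eq:rho}, $\norm{u}^2\le2\norm{\eta}^2+2d\le10R^2dK$. Hence
\begin{equation*}
\E^A\norm{u}^2\le4\Lambda(\E^A\rho+2^{-q}),\qquad
\E^A[K\norm{u}^2]\le2\Lambda\,\E^A\norm{u}^2+40R^2d\Lambda^22^{-q}.
\end{equation*}
The same bounds hold for $\Theta$, so
\begin{equation}\label{eq:Svar}
\E^AS_A^2\le C\Lambda^2(\E^A\rho+1/n),\qquad\E^\Theta S_\Theta^2\le C\Lambda^2(\E^\Theta\rho+1/n).
\end{equation}

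{\it A symmetric operator.} Let $X_i=\ip{b_i}{\nabla_x}+\frac12\dvg b_i$ and $Y_i=\partial/\partial[y]_i$. Both are antisymmetric for Lebesgue measure. We have $X_i\psi=-\frac12u_i\psi$ and $Y_i\psi=-\frac12[\xi]_i\psi$. The first function is locally Lipschitz in $y$, and the second is locally Lipschitz in $x$. Differentiating once more,
\begin{equation*}
4\sum_iY_iX_i\psi=4\sum_iX_iY_i\psi=\big(\ip{\xi}{u}+2\ip{B}{J_A}\big)\psi=\big(S_A+\ip{B}{J_A}\big)\psi ,
\end{equation*}
where $J_A=J_A(x)$. The same formulas hold for $\chi$ and $\Theta$. All these functions have Gaussian decay. We may therefore integrate by parts, first in $y$ and then in $x$:
\begin{equation*}
\int\chi\,Y_iX_i\psi=-\int(Y_i\chi)(X_i\psi)=\int\psi\,X_iY_i\chi .
\end{equation*}
Summing over $i$, and using $\int\psi^2S_A=\int\chi^2S_\Theta=0$, we obtain
\begin{equation*}
\int\psi\chi\,\ip{B}{J_A-J_\Theta}=\int\psi\chi\,(S_\Theta-S_A)=\int(\psi-\chi)(\chi S_\Theta+\psi S_A).
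\end{equation*}
The Cauchy--Schwarz inequality and \eqref{eq:Svar} now give \eqref{eq:bridge}.
\end{proof}

\subsection{Estimation of the Mean Slope}
The next lemma uses the duality between the bias of a linear estimator and a modulus of continuity, as in \cite{donoho}.

\begin{lemma}\label{L:slope}
Let $\zeta\le\phi'\le1$, $r\in(0,1]$ and $M\ge1$. There is a measurable $F:\R\to[-M,M]$ such that, for independent standard Gaussians $\xi,\xi'$ and every $\mu\in\R$,
\begin{equation*}
\big|\E F(\phi(\mu+r\xi)+\xi')-\E\phi'(\mu+r\xi)\big|\le2M^{-c\,r^2\zeta^2}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\gamma_r$ be the density of $\mathcal N(0,r^2)$. For a finitely supported signed measure $\nu$ of total variation at most one, put $p=\nu*\gamma_r$ and
\begin{equation*}
\Phi(F,\nu)=\int\big[\phi'(u)-(F*\gamma_1)(\phi(u))\big]p(u)\,du .
\end{equation*}
The largest bias of $F$ over $\mu$ is $\sup_\nu\Phi(F,\nu)$. The function $\Phi$ is affine in each argument. It is weak$^*$ continuous in $F$, and the ball $\norm{F}_\infty\le M$ is weak$^*$ compact. By the minimax theorem, it suffices to bound $\min_F\Phi(F,\nu)$ for each $\nu$.

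Let $\omega=\norm{p}_1$. We may assume $0<\omega\le1$. Put $l=\lceil\log(2/\omega)\rceil+1$. The $L^1$ form of Kolmogorov's inequality \cite{stein} states that
\begin{equation*}
\norm{p'}_1\le\tfrac\pi2\norm{p}_1^{1-1/l}\norm{p^{(l)}}_1^{1/l}.
\end{equation*}
The $L^2$ norm of the Hermite polynomials gives $\norm{p^{(l)}}_1\le\norm{\gamma_r^{(l)}}_1\le\sqrt{l!}/r^l$. Hence $\norm{p'}_1\le C\omega\sqrt l/r$. Let $h$ be the moving average of $\sgn p$ over intervals of length $cr/\sqrt l$. For small enough $c$ we have $\int hp\ge\omega/2$. Moreover, $|h|\le1$, and $\tilde h=h\circ\phi^{-1}$ has Lipschitz constant at most $C\sqrt l/(r\zeta)$.

Fix a real even Schwartz function $f$ with integral one and Fourier transform supported in $[-1,1]$. Put $f_b(u)=bf(bu)$, with $b=C\sqrt l/(r\zeta)$ large enough that $\norm{\tilde h*f_b-\tilde h}_\infty\le1/4$. Dividing Fourier transforms, we can write $f_b=\tilde f*\gamma_1$. The $L^1$ norm of a function is bounded by a constant times the $H^1$ norm of its Fourier transform, so $\norm{\tilde f}_1\le Ce^{b^2}$. Take $F=M\,\tilde h*\tilde f/\norm{\tilde f}_1$. Then $\norm{F}_\infty\le M$ and
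\begin{equation*}
\int(F*\gamma_1)(\phi(u))\,p(u)\,du\ge\frac{M\omega}{4Ce^{b^2}}\ge M(\omega/2)^\alpha,\qquad\alpha=\frac{C}{(r\zeta)^2}.
\end{equation*}
Thus $\min_F\Phi(F,\nu)\le\omega-M(\omega/2)^\alpha$. This is at most $\omega$, and it is nonpositive when $\omega\ge2M^{-1/\alpha}$. It is therefore always at most $2M^{-1/\alpha}$.
\end{proof}

\subsection{Proofs for the Examples}

\begin{proof}[Proof of Corollary \ref{C:examples}]
1) Zero rows have $N_i=n$. For any other row, nonnegativity gives $\ip{a_i}{x_t^k}\ge\ip{a_i}{w_{t-1}^k}$. The gate therefore equals one on $n$ independent events, each of probability at least $0.15$. By Hoeffding's inequality, $N_i\ge n/10$ except with probability $e^{-q}$. Apply Theorem \ref{T:main} with $s=1$.

2) Fix $i$. In window $j=(k,t)$, write
\begin{equation*}
u=\ip{a_i}{x_t^k}/\norm{a_i},\qquad p_j=\Prob(u>0\mid x_{t-1}^k),\qquad\epsilon_j=\sgn([x_{t+1}^k]_i).
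\end{equation*}
Given $x_{t-1}^k$, the variable $u$ is Gaussian with variance one, so its density is at most $0.4$. Hence $u\le-1$ with conditional probability at least $0.6-p_j$. We have $\E[\epsilon_j\mid x_t^k]\le-\zeta r/2$ on this event, and $\E[\epsilon_j\mid x_t^k]\le0$ whenever $u\le0$. It follows that
\begin{equation*}
\E[\epsilon_j\mid x_{t-1}^k]\le1.5\,p_j-0.3\,\zeta r .
\end{equation*}
Apply Azuma's inequality separately to even and odd $t$. Outside the exceptional events, $\sum_j\epsilon_j\ge0$ implies $\frac1n\sum_jp_j\ge0.1\,\zeta r$.

The density bound also gives $\Prob(u>p_j\mid x_{t-1}^k)\ge0.6\,p_j$. So the gate of $(0,\infty)$ has conditional mean at least $0.6\,p_j^3$. By Jensen's inequality, these means sum to at least $c(\zeta r)^3n$ when $\sum_j\epsilon_j\ge0$. A variable $X\in[0,1]$ satisfies $\E e^{-X}\le e^{-\E X/2}$. Hence the sum of the gates is at least half the sum of their conditional means minus $q$, except with probability $e^{-q}$. This gives $N_i\ge c(\zeta r)^3n$ when $\sum_j\epsilon_j\ge0$. The same argument with signs reversed covers the other case. Apply Theorem \ref{T:main} with $s\ge\zeta$.
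\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lower}]
We use Assouad's lemma with Pinsker's inequality \cite{tsybakov}, in the following form. Let each of $p$ entries of $A$ take one of two values at distance $\varepsilon$. Suppose the Kullback--Leibler divergence between neighboring matrices is at most $1/2$ on average over this cube. Then every estimator has worst-case risk at least $p\varepsilon^2/16$. In our model, the divergence is one half of the expected sum of squared differences between the two drifts.

1) Take $A=\frac12I+\varepsilon S$, with $S\in\{0,1\}^{d\times d}$ and $\varepsilon=1/(4\sqrt{mT})\le1/(4d)$. Then $\norm{A}\le3/4$, so $\E\norm{x_t^k}^2\le3d$. Flipping entry $(i,l)$ has divergence at most $\frac12\varepsilon^2\sum_{k,t}\E[x_t^k]_l^2$. The average over the entries is at most $\frac32\varepsilon^2mT\le1/2$.

2) Let $h=\lfloor(d-1)/2\rfloor$. Coordinate $1$ is a clock, with self-weight $2$, no other input, and a large initial value $L$. All other initial values are zero. Among the other coordinates, choose $h$ sources and $h$ targets. All rows except those of the clock and the targets are zero, so the sources are independent standard Gaussians for $t\ge1$. The weights from sources to targets are $\frac12I+\varepsilon S$, with $S\in\{0,1\}^{h\times h}$ and $\varepsilon=c/\sqrt{mT_0}\le1/(4d)$. Each target also has weight $-2^{-T_0}/L$ on the clock. For large $L$ we have $\norm{A}\le3$, and the target rows have norms in $[1/2,1]$.

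The input to a target at time $t\ge1$ is a centered Gaussian with standard deviation in $[1/2,3/4]$, minus the independent offset $2^{-T_0}[x_t^k]_1/L$. Choose $L$ so large that, with probability at least $1-1/(100T)$, every offset is within a factor of two of $2^{t-T_0}$. Condition on such a clock. The gates of a target are then independent. Their means are at least $c$ for $t\le T_0$, and at most $C\exp(-c4^{t-T_0})$ for all $t$. The clock and the zero rows have activity $n$. Chernoff's bound and a union bound over the targets give the claim about $\min_iN_i$.

Flipping the entry for source $l$ changes one drift by at most $\varepsilon|[x_t^k]_l|$. It does so only when one of the two inputs is positive. The divergence is therefore at most
\begin{equation*}
C\varepsilon^2m\sum_{t=1}^{T-1}\Big(\exp(-c4^{t-T_0})+\frac1{100T}\Big)\le C\varepsilon^2mT_0 .
\end{equation*}
This is at most $1/2$ if the constant in $\varepsilon$ is small enough. The risk is then at least $h^2\varepsilon^2/16\ge cd^2/(mT_0)$.
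\end{proof}

\end{document}
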